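# Non-Selective Probabilistic Circuits for Variational Inference without Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference certifies a lower bound on a log partition function only if the Evidence Lower Bound (ELBO) is evaluated without sampling error. Shih and Ermon proved that $O(tm)$ operations suffice when the log-density is a polynomial with $t$ terms and the variational distribution is a *selective* Sum Product Network (SPN) of size $m$. We relax selectivity in two ways, each of which covers all selective-SPNs. First, we let arbitrarily many components overlap, provided that the sub-circuits below non-selective sums are structured and have constant depth. We then compute the ELBO and its gradient to error $\varepsilon$ deterministically, in time quasi-polynomial in $m/\varepsilon$. This includes mixtures of any number of mean-field distributions. Second, we allow any depth and width, provided that the overlap on each input is bounded. The time is then polynomial in the number of digits requested. Counting reductions show why the two guarantees differ.

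## 1 Introduction

Computing the partition function is a central task in discrete graphical models. Variational inference bounds it from below by optimizing over a family of distributions. A larger family gives a better bound, but a Monte Carlo estimate of the ELBO may exceed the quantity it is meant to bound. It is therefore useful to know which families admit deterministic evaluation.

Shih and Ermon [1] showed that selective-SPNs do. In these circuits, the children of every sum node have disjoint supports. The entropy of a sum node then follows from the entropies of its children, and the ELBO costs $O(tm)$ operations.

Selectivity, however, excludes even a mixture of two positive product distributions. The later general theory of tractable circuit operations keeps this assumption for the Shannon entropy [2]. Variational methods with overlapping mixtures typically sample, or replace the entropy by a further bound whose gap cannot be made arbitrarily small [3].

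In this paper we evaluate the ELBO of overlapping circuits to any prescribed accuracy, with no randomness and no assumption that the components are separated. The paper makes three contributions.

- **Unbounded overlap.** Suppose every non-selective sum node roots a structured circuit with at most $\Delta$ product layers. We compute the ELBO and its gradient to error $\varepsilon$ in time $O(tm)+\exp(\log^{O(\Delta+1)}(m/\varepsilon))$, up to factors polynomial in the bit length (Theorem 1). Even for mixtures of product distributions, we know of no earlier deterministic algorithm that is quasi-polynomial in the number of components.
- **Unbounded depth.** Suppose every input activates at most $\kappa$ product nodes of each scope, and these split the scope alike. For fixed $\kappa$, we compute the ELBO and its gradient in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 2). Selective-SPNs have $\kappa=1$.
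- **Limits.** The precision of Theorem 2 is #P-hard to reach if either part of its hypothesis is dropped. Making Theorem 1 polynomial would derandomize additive approximate counting for DNF formulas (Proposition 1).

## 2 Preliminaries

### 2.1 Variational Inference

The target is $p(x)=e^{V(x)}/Z$ over $n$ binary variables, where $V$ is a polynomial with $t$ terms. Every distribution $q$ satisfies
$$\log Z\ \ge\ \mathrm{ELBO}(q)=\mathbb E_q[V]+H(q).$$
If we compute the ELBO to error $\varepsilon$ and subtract $\varepsilon$, we obtain a certified lower bound on $\log Z$. We write $\varphi(y)=y\log y$, with $\varphi(0)=0$.

### 2.2 Probabilistic Circuits

An SPN is a rooted directed acyclic graph in which each node $u$ computes a distribution $g_u$ on a set of variables, its *scope*.

- A leaf is a distribution on one variable.
- A product node multiplies two or more children with disjoint scopes.
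- A sum node mixes children with equal scopes, using positive weights that total one.

The root computes $q$. The size $m\ge\max(n,2)$ is the number of edges. Parameters are rationals with $b$-bit numerators and denominators.

We use two consequences of the definition. First, the root value is affine in the value of any one node, with nonnegative coefficients, because that node lies below at most one child of each product. Second, if the scope of $u$ has at least two variables, then
$$g_u=\sum_p A_{up}\,g_p. \tag{1}$$
Here $p$ ranges over product nodes with the same scope, and $A_{up}$ is the total weight of the paths of sum edges from $u$ to $p$. The matrix $A$ is row-stochastic, with $A_{pp}=1$.

**Definition 1.** A sum node is **selective** if its children have pairwise disjoint supports. An SPN is selective if all its sum nodes are.

**Definition 2.** A circuit is **structured** if product nodes with the same scope split it into the same parts. Its **depth** is the largest number of product nodes on a path. An SPN is **$\Delta$-shallow** if every non-selective sum node roots a structured sub-circuit of depth at most $\Delta$.

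Fan-in and width are unrestricted. Every selective-SPN is $0$-shallow, whatever its depth or structure. Every mixture of product distributions is $1$-shallow. A latent tree model of height $\Delta$, with any number of hidden states, is $\Delta$-shallow.

## 3 Shallow Circuits as the Variational Distribution

We will shrink the sample space of a circuit one product layer at a time. The key fact is that posterior probabilities in a mixture of products are close to low-degree functions, with a degree that is polylogarithmic in the number of components.

### 3.1 Reduction to the Entropy

The recursion of [1] for $\mathbb E_q[V]$ does not use selectivity: the expectation of a monomial is averaged at sums and factors at products. This term and its gradient therefore cost $O(tm)$ exact arithmetic operations for every SPN.

We take gradients with respect to the softmax logits of the sums and leaves. Let $a$ be the weight vector of one such node. Differentiating in its $j$-th logit moves $a$ in the direction $\dot a=a_j(e_j-a)$, and $|\dot a|\le a$ coordinatewise. The weights $a+s\dot a$ thus give a distribution $q+s\dot q$ with $|\dot q|\le q$. For $0\le s\le 1/2$, no node changes its support, and
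$$\Big|\frac{d^2}{ds^2}H(q+s\dot q)\Big|=\sum_{x:\,q(x)>0}\frac{\dot q(x)^2}{q(x)+s\dot q(x)}\le 2.$$
A difference quotient with step $s$ is therefore within $s$ of the derivative. So $O(m)$ entropy evaluations with error of order $\varepsilon^2$ give every gradient coordinate to error $\varepsilon$. In both of our theorems, it remains only to compute the entropy.

### 3.2 Low-Degree Approximation of Posteriors

Let $\omega=(\omega_1,\dots,\omega_k)$ have independent, finite-valued coordinates. A function has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ coordinates. We use two standard facts [4, Chapters 4 and 8].

- Every $f$ has an orthogonal decomposition $f=\sum_S f_S$, where $f_S$ depends only on $\omega_S$. If $\omega'$ resamples each coordinate independently with probability $r$, then $\mathbb E[f(\omega)f(\omega')]=\sum_S(1-r)^{|S|}\|f_S\|_2^2$.
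- On the uniform Boolean cube, a CNF of width $w$ has Fourier weight at most $\eta$ above degree $O(w\log(1/\eta))$, for $0<\eta\le1/2$. This is a consequence of Håstad's switching lemma. By convexity, it also holds for averages of such CNFs.

**Lemma 1.** *For $j=1,\dots,K$, let $R_j=\prod_{i=1}^k\rho_{ij}(\omega_i)$, where $\rho_{ij}\ge0$ and $\mathbb E\rho_{ij}\le1$. Let $0<\eta\le1/2$ and $0\le\beta_j\le1/\eta$, and put*
$$f=\frac1{1+\sum_j\beta_jR_j},\qquad L=\log_2(kK/\eta).$$
*Then some $\lambda$ of degree $O(L^5)$ satisfies $\mathbb E(f-\lambda)^2\le\eta$.*

*Proof.* It suffices to reach error $O(\eta)$, since we may then rescale $\eta$.

*Step 1: discard distant components.* Delete each $j$ with $\prod_i\mathbb E\sqrt{\rho_{ij}}\le\eta^2/K$. This changes $f$ by at most $\min(1,\sum_{\text{deleted}}\sqrt{\beta_jR_j})$, whose mean square is at most $\eta$. We keep the name $f$ for the new function. Each remaining $j$ satisfies
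$$\sum_i\mathbb E(\sqrt{\rho_{ij}}-1)^2\le2\sum_i\big(1-\mathbb E\sqrt{\rho_{ij}}\big)\le2\log(K/\eta^2).$$
Since $\min(1,\log^2\rho)=O((\sqrt\rho-1)^2)$ for all $\rho\ge0$, we get
$$\sum_i\mathbb E\min(1,\log^2\rho_{ij})=O(L). \tag{2}$$

*Step 2: restrict to a random cube.* Set $w=\lceil C_0L\rceil$ for a large absolute constant $C_0$, and $\tau=1/(12w)$. Draw independent samples $\omega^+,\omega^-$. Put each coordinate in a set $J$ independently with probability $\tau^2$. For $z\in\{\pm1\}^J$, let $F(z)$ be the value of $f$ at the point with coordinates $\omega_i^{z_i}$ on $J$ and $\omega_i^+$ elsewhere. Define
$$X_{ij}=\mathbf 1[i\in J]\,\min\Big(1,\ \tau^{-2}\max_{\pm}\log^2\rho_{ij}(\omega_i^\pm)\Big).$$
For fixed $j$, these variables are independent and lie in $[0,1]$. By (2), their means total $O(L)$, with a constant independent of $C_0$. By the Chernoff bound, $\sum_iX_{ij}\le w$ for all $j$, except with probability $K2^{-w}\le\eta$. Fix a cube on which this holds.

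For each $j$, at most $w$ coordinates have $X_{ij}=1$. On every other coordinate of $J$, $\log\rho_{ij}$ equals a constant plus $c_{ij}z_i$, with $c_{ij}^2\le\tau^2X_{ij}$. Hence
$$\beta_jR_j=y_j(z)\,e^{s_j(z)},$$
where $y_j\ge0$ depends on at most $w$ coordinates, and $s_j=\sum_ic_{ij}z_i$ has variance at most $\tau^2w$.

*Step 3: expand in the small linear forms.* Put $y_0=1$, $\pi_j=y_j/\sum_{l\ge0}y_l$ and $\sigma=\max_{j\ge1}|s_j|$. Then $F=\Phi(1)$, where
$$\Phi(\zeta)=\frac{\pi_0}{1+\sum_{j\ge1}\pi_j(e^{\zeta s_j}-1)}.$$
On the complex disc $|\zeta|\sigma\le1/3$, this function is analytic and bounded by $2$. Its Taylor coefficients therefore satisfy $|\Phi_a|\le2(3\sigma)^a$.

Let $P=\sum_{a<w}\Phi_a$. We claim that $|F-P|\le5(6\sigma)^w$ everywhere. For $\sigma\le1/6$, sum the tail of the series. For $\sigma>1/6$, use $|F|\le1$ and sum the first $w$ terms.

Khintchine's inequality gives $\mathbb E_z\sigma^{2w}\le K(2w\cdot\tau^2w)^w$. Therefore
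$$\mathbb E_z(F-P)^2\le25K(72w^2\tau^2)^w=25K2^{-w}\le\eta.$$

*Step 4: approximate the coefficients.* Expanding the geometric series gives
$$\Phi_a=\pi_0\sum_r(-1)^r\sum_{\substack{a_1+\dots+a_r=a\\ a_l\ge1}}\ \sum_{j_1,\dots,j_r}\ \prod_{l=1}^r\frac{\pi_{j_l}s_{j_l}^{a_l}}{a_l!}.$$
So $P$ is a linear combination of terms of the form (product of $\pi$'s) times (monomial in $z$ of degree less than $w$). The absolute values of the coefficients total at most $\sum_{a<w}(2Kk)^a\le(2Kk)^w$.

For independent standard exponential variables $\xi_l$,
$$\pi_j(z)=\Pr_\xi\big[y_j(z)/\xi_j>y_l(z)/\xi_l\ \text{ for all }l\ne j\big].$$
For fixed $\xi$, each comparison reads at most $2w$ coordinates. Thus $\pi_j$ is an average of CNFs of width $2w$. Using independent copies of $\xi$, so is any product of $\pi$'s.

Apply the CNF fact to each product with error $\eta(2Kk)^{-2w}$. It follows that $P$ is within $\sqrt\eta$ in $L^2$ of a polynomial of degree $D_0=O(L^3)$. So $F$ has Fourier weight at most $4\eta$ above degree $D_0$. Averaged over all cubes, including the exceptional ones, this weight is at most $5\eta$.

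*Step 5: undo the restriction.* Flipping each $z_i$ with probability $(1-s)/2$ resamples each $\omega_i$ with probability $\tau^2(1-s)/2$. Consequently,
$$\mathbb E\sum_T\widehat F(T)^2s^{|T|}=\sum_S\|f_S\|_2^2\Big(1-\frac{\tau^2}2+\frac{\tau^2}2s\Big)^{|S|}.$$
Comparing coefficients of $s$ gives
$$\sum_S\|f_S\|_2^2\,\Pr[\mathrm{Bin}(|S|,\tau^2/2)>D_0]\le5\eta.$$
The probability is at least $1/2$ once $|S|\ge4D_0/\tau^2$. Truncating the decomposition of $f$ at this degree, which is $O(L^5)$, costs at most $10\eta$ in mean square. ∎

### 3.3 Compression of a Product Layer

A *family* $g=(g_1,\dots,g_K)$ is a list of distributions on a common finite alphabet. A *test* is a triple of vectors $\alpha,\gamma,\beta\in\mathbb R_{\ge0}^K$ with $\alpha,\gamma\le\beta$. Its value is
$$\Psi(g)=\sum_\omega\frac{(\alpha\cdot g(\omega))(\gamma\cdot g(\omega))}{\beta\cdot g(\omega)},\qquad 0/0:=0.$$
Let $d(g,g')$ be the supremum of $|\Psi(g)-\Psi(g')|/\|\beta\|_1$ over tests with $\beta\neq0$. The two families may have different alphabets. Besides the triangle inequality, we have
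$$d(Ag,Ag')\le d(g,g'),\qquad d(g\otimes h,\ g'\otimes h)\le d(g,g'), \tag{3}$$
where $A$ is row-stochastic and $(g\otimes h)_j=g_j\otimes h_j$.

For the first inequality, apply $A^{\mathsf T}$ to the three test vectors, which preserves $\|\beta\|_1$. For the second, fix a symbol $\omega'$ of $h$ and multiply the test vectors coordinatewise by $h(\omega')$. The norms of the new vectors $\beta$ sum over $\omega'$ to $\|\beta\|_1$.

**Lemma 2.** *Let $g_j=\bigotimes_{i=1}^kg_{ji}$, for $j=1,\dots,K$, be product distributions with coordinate alphabets of size at most $N$, where $N\ge2$. Let $0<\delta\le1/2$ and $L=\log_2(kK/\delta)$. A deterministic algorithm finds a family $g'$ with $d(g,g')\le\delta$ on an alphabet of size at most $N'=(kN)^{O(L^5)}$. Its time is polynomial in $N'$ and the input length, and bit lengths grow by a factor $\mathrm{poly}(N')$.*

*Proof.* Set $M=\lceil100kK/\delta^2\rceil$. Let $D=O(L^5)$, with $D\ge1$, be the degree bound of Lemma 1 for $\eta=M^{-5}$.

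*Construction.* For each reference index $h$, define $\rho_{ij}=g_{ji}/g_{hi}$, taken as $0$ where $g_{hi}=0$. Round it as follows: $\bar\rho_{ij}=0$ if $\rho_{ij}\notin[M^{-k},M]$, and otherwise $\bar\rho_{ij}$ is the largest integer power of $1+1/(kM)$ not exceeding $\rho_{ij}$. Put
$$R_j=\prod_i\rho_{ij},\qquad \bar R_j=\min\Big(M,\prod_i\bar\rho_{ij}\Big).$$
Partial products of the $\bar\rho_{ij}$ take at most $W=O(k^3M\log M)$ values.

We construct weights $c(\omega)\ge0$ with the following property.

> **(∗)** For all $h,j,l$ and all $I\subseteq[k]$ with $|I|\le2D$, the triple $(\omega_I,\prod_i\bar\rho_{ij},\prod_i\bar\rho_{il})$, formed with reference $h$, has the same law under $c\,g_h$ as under $g_h$.

Suppose (∗) holds for prefixes of length $i$. Extend each prefix in the support by every possible next symbol, keeping its weight. Then (∗) holds for length $i+1$, because under both measures the new coordinate is independent of the prefix and has the same law.

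Property (∗) is a system of at most $N'=K^3W^2(kN+1)^{2D}$ linear equations in $c$. While the columns in the support are linearly dependent, move $c$ along a dependence until a weight reaches zero. At most $N'$ prefixes remain. Their weights are the unique solution of a system whose entries and right-hand sides are probabilities under the input distributions. Cramer's rule therefore gives the claimed bit length at every step.

Output $g'_j=c\,g_j$. By (∗), these are probability distributions.

*Rounding error.* Fix a test with $\|\beta\|_1=1$, and let $\psi=(\gamma\cdot g)/(\beta\cdot g)\in[0,1]$. Then
$$\Psi(g)-\Psi(g')=\sum_h\alpha_h\big(\mathbb E_{g_h}\psi-\mathbb E_{g'_h}\psi\big).$$
Indices with $\beta_h<\delta/(2K)$ contribute at most $\delta/2$ in total. Fix any other $h$ as the reference, and put
$$U=\beta\cdot R,\qquad\bar U=\beta\cdot\bar R,\qquad\bar\psi=\frac{\gamma\cdot\bar R}{\bar U},\qquad\chi=1-\frac{\bar U}{U}.$$
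On the support of $g_h$ we have $\bar R_h=1$, so $\beta_h\le\bar U\le\min(U,M)$. Also $|\psi-\bar\psi|\le\chi$, since $\psi$ is a convex combination of $\bar\psi$, with weight $1-\chi$, and a number in $[0,1]$.

Each $\rho_{ij}$ and each $R_j$ has mean at most one under both $g_h$ and $g_h'$. For $g'_h$, this follows from the matched one-coordinate marginals and from $\sum_\omega c\,g_j=1$. So all of them are at most $M$, except with probability $(k+1)K/M$.

When they are, $R_j-\bar R_j\le(R_j+1)/M$. Indeed, a factor below $M^{-k}$ forces $R_j\le1/M$, and otherwise rounding loses at most a fraction $1/M$. Thus $\chi\le(1+2K/\delta)/M$ in this case. By the choice of $M$, we have $\mathbb E\chi\le\delta/20$ under both measures.

*Matching error.* Apply Lemma 1 under $g_h$ to $\beta_h/U$, and divide by $\beta_h\ge1/M$. We obtain $\lambda$ of degree $D$ with $\mathbb E_{g_h}(\lambda-1/U)^2\le M^{-3}$. Since $1-\lambda\bar U=\chi+\bar U(1/U-\lambda)$,
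$$\mathbb E_{g_h}(1-\lambda\bar U)^2\le\delta/10+2/M\le\delta/5.$$
Now use the identity
$$\bar\psi=(\gamma\cdot\bar R)(2\lambda-\lambda^2\bar U)+\bar\psi\,(1-\lambda\bar U)^2. \tag{4}$$
The first term is a sum of functions of at most $2D$ coordinates and two rounded products. The same is true of $(1-\lambda\bar U)^2$. By (∗), each has the same mean under $g_h$ and $g'_h$. Since $0\le\bar\psi\le1$, the last term of (4) then has mean in $[0,\delta/5]$ under both measures. Altogether,
$$|\mathbb E_{g_h}\psi-\mathbb E_{g'_h}\psi|\le\delta/10+\delta/5<\delta/2.$$
Summing with weights $\alpha_h$ proves the lemma. ∎

The algorithm never computes $\lambda$. One set of weights serves all tests at once, which allows us to stack layers.

### 3.4 Deterministic Computation of ELBO

**Theorem 1.** *Let the log-density be a polynomial with $t$ terms, let $q$ be a $\Delta$-shallow SPN of size $m$, and let $0<\varepsilon\le1/2$. A deterministic algorithm computes the ELBO and every coordinate of its gradient to error $\varepsilon$, using $O(tm)$ arithmetic operations and a further*
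$$b^{O(1)}\exp\big((C\log(m/\varepsilon))^{5\Delta+1}\big)$$
*bit operations, where $C$ is an absolute constant.*

*Proof.* By Section 3.1, we need only the entropy. At a leaf it is explicit. At a product node it is the sum of the entropies of the children. At a sum node $v$ with weights $a_j$,
$$H(g_v)=\sum_ja_j\big(H(g_j)-\log a_j\big)-C_v,\qquad C_v=\sum_j\sum_xa_jg_j(x)\log\frac{\sum_la_lg_l(x)}{a_jg_j(x)}. \tag{5}$$
If $v$ does not root a structured circuit of depth at most $\Delta$, it is selective and $C_v=0$. Otherwise we approximate $C_v$ as follows, with $\delta=\varepsilon^2/(100m^3)$.

The scopes below $v$ form a tree of height at most $\Delta$. For each scope $S$, let $g^S$ be the family of distributions of the nodes with scope $S$ in this sub-circuit. Working upward, we construct a family $\hat g^S$ with
$$d(g^S,\hat g^S)\le(|S|-1)\delta.$$
For a single variable, keep the exact family on two symbols. Now suppose $S$ splits into $S_1,\dots,S_k$. For each product node with scope $S$, multiply the members of $\hat g^{S_1},\dots,\hat g^{S_k}$ that correspond to its children, keeping the product in factored form. Selecting and repeating members is a row-stochastic map, so (3) bounds the error of this family by $\sum_i(|S_i|-1)\delta$. Compress it by Lemma 2, which adds $\delta$. Then apply the matrix in (1), which adds nothing. Since $k\ge2$, the invariant holds.

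At the scope of $v$, evaluate $C_v$ by summing over the compressed alphabet. To bound the error, fix a child $j$ and write $G=a_jg_j$ and $G'=\sum_{l\ne j}a_lg_l$. The $j$-th term of $C_v$ equals
$$\int_0^1T(s)\,ds,\qquad T(s)=\sum_x\frac{GG'}{G+sG'}\in[0,1].$$
The quantity $sT(s)$ is the value of a test with $\|\beta\|_1\le1$. With $\theta=n\delta$, compression changes the integral by at most
$$\int_0^1\min(1,\theta/s)\,ds=\theta\big(1+\log(1/\theta)\big)\le2\sqrt\theta.$$
In the entropy recursion, sums average the errors of their children, and products add errors from disjoint sub-circuits. The error at the root is therefore at most the sum of the errors in all $C_v$. This is at most $2m\sqrt\theta\le\varepsilon/5$. We evaluate the logarithms accurately enough to add at most $\varepsilon/2$.

Finally, let $N_r$ bound the alphabet size at height $r$. Then $N_0=2$ and
$$\log N_r\le O(\log^5(m/\varepsilon))\,(\log N_{r-1}+\log m).$$
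Bit lengths grow by a factor $\mathrm{poly}(m,N_r)$ at height $r$. Solving the recurrence gives the stated time. ∎

On a selective-SPN every $C_v$ vanishes, and (5) is the linear-time entropy recursion of [1].

## 4 High-Precision Computation under Bounded Overlap

We now allow non-selective sums at any depth. In this section, product nodes have two children. Splitting larger products preserves selectivity and at most doubles the size.

**Definition 3.** A node is **active** on $x$ if some path from the root to it consists of nodes that are all positive on $x$. An SPN is **$\kappa$-selective** if, for every $x$ and every scope $S$, at most $\kappa$ product nodes with scope $S$ are active on $x$, and these all split $S$ in the same way.

In a selective-SPN the active nodes form a single parse tree, so the circuit is $1$-selective. A mixture of $\kappa$ selective-SPNs that follow one hierarchical partition of the variables is $\kappa$-selective. In general, the circuit may be arbitrarily wide, and both the active nodes and their splits may change with $x$.

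**Theorem 2.** *Let the log-density be a polynomial with $t$ terms, and let $q$ be a $\kappa$-selective SPN of size $m$. A deterministic algorithm computes the ELBO and every coordinate of its gradient to error $2^{-B}$, using $O(tm)$ arithmetic operations and a further $(m+b+B)^{O(\kappa)}$ bit operations.*

The entropy is generally irrational even for selective-SPNs, so polynomial time in $B$ is the natural meaning of exact computation here. The algorithm interpolates node values on a grid and tracks their joint values on sets of at most $\kappa$ nodes. Inclusion–exclusion ensures that each input is counted with exactly its active set. Appendix A gives the proof.

## 5 Limits

The following reductions are in the spirit of the hardness results of [2].

**Proposition 1.** *Computing the entropy to error $2^{-B}$, with $B$ in unary, is #P-hard for (a) mixtures of product distributions and (b) mixtures of two selective-SPNs. Moreover, a deterministic $\mathrm{poly}(m,b,1/\varepsilon)$ algorithm for error $\varepsilon$ in case (a) would approximate the satisfying fraction of a DNF to error $\varepsilon$ deterministically, in time polynomial in its size and $1/\varepsilon$.*

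*Proof.* (a) Take a DNF with $K\ge1$ satisfiable terms, and let $c(x)$ count the terms satisfied by $x$. For $0\le s\le1$, the distribution $q_s\propto s+c$ is a mixture of at most $K+1$ products. With uniform $x$ and the computable number $Y=s+\mathbb Ec\le K+1$,
$$\Gamma(s):=\mathbb E\,\varphi(s+c(x))=Y\big(\log(2^nY)-H(q_s)\big).$$
Since $0\le\varphi''\le1$ on $[1,\infty)$, for $s\le1/2$ we have
$$\big|\Gamma(2s)-2\Gamma(s)+\Gamma(0)-2s\log2\cdot\Pr[c=0]\big|\le s^2.$$
Three entropies with error $s^2/(K+1)$ thus give $\Pr[c=0]$ to error $O(s)$. This proves the last claim. Taking $s$ to be a small multiple of $2^{-n}$ gives the exact count.

(b) Use one variable for each edge of a bipartite graph without isolated vertices. Let $q_1$ choose one edge uniformly at each left vertex, and let $q_2$ do so at each right vertex. Both are selective-SPNs of polynomial size, uniform on supports of known sizes $N_1,N_2\le2^n$. The supports intersect in the perfect matchings, say $\nu$ of them. With $r_i=1/(2N_i)$,
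$$H\Big(\frac{q_1+q_2}2\Big)=-N_1\varphi(r_1)-N_2\varphi(r_2)-\nu\big[\varphi(r_1+r_2)-\varphi(r_1)-\varphi(r_2)\big].$$
The bracket is at least $\min(r_1,r_2)\log2$. So $n+O(1)$ bits determine $\nu$, which is #P-hard to compute [5]. ∎

Deterministic DNF counting is a long-studied problem. The best algorithms we know of take superpolynomial time (see [6]).

## 6 Related Work

Analytic variational inference with circuits goes back to Lowd and Domingos [7]. The closest work to this paper is that of Shih and Ermon [1], whose recursion for the expected log-density we use unchanged. Vergari et al. [2] treat more general targets and prove that the entropy is hard without selectivity. Wang et al. [8] compute an ELBO for structure learning, again with selective circuits. For overlapping mixtures, the bounds and closed-form approximations of [3, 9, 10] do not reach arbitrary accuracy. Monte Carlo reaches error $\varepsilon$ for any SPN in time polynomial in $1/\varepsilon$, but gives neither a certified bound nor polynomial time in the number of digits.

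Compressing likelihood ratios along a product is an idea from work on total variation distance, notably by Feng, Liu and Liu [11]. For mixtures with $K$ components in total, Fu [12] gives a deterministic algorithm whose time grows as $(n/\varepsilon)^{2K}$. Bhattacharyya et al. [13] obtain polynomial dependence on $K$ with randomness. These results give relative error for a different quantity. Lemma 2 gives additive error, deterministically, with quasi-polynomial dependence on $K$.

Several tools in our proofs are borrowed. The passage from a product space to a random two-point cube follows Blais, O'Donnell and Wimmer [14]. Handling large coefficients by CNFs and small ones by Taylor expansion follows work on fooling polytopes [15]. Identity (4) is a real-valued analogue of the device of Bazzi and Razborov [16, 17] for turning mean-square approximations into pointwise bounds. The sequential support reduction is that of Koller and Megiddo [18]. In Theorem 2, moving mass to interpolation points comes from fast multipole methods [19], and tracking tuples of runs is classical for automata of bounded ambiguity [20].

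## 7 Conclusion

Deterministic evaluation of the ELBO does not require selectivity. Shallow structured circuits admit a quasi-polynomial algorithm at any overlap, and $\kappa$-selective circuits admit polynomial-time computation of digits at any depth. The exponents are large, and we make no claim of practical speed. We leave open whether a deterministic quasi-polynomial algorithm exists for all SPNs.

## Broader Impact

The results are theoretical. They enlarge the class of models for which variational bounds can be certified.

## A Proof of Theorem 2

By Section 3.1, it suffices to compute $\sum_x\varphi(q(x))$ to error $2^{-B}$.

**Signed rounding.** Fix an integer $D\ge1$. For $y\in[2^e,2^{e+1})$ with $e$ an integer, let $h=2^e/(4D)$. The *stencil* of $y$ consists of the $2D$ points $h(\lfloor y/h\rfloor+j)$ with $-D<j\le D$. They lie in $[3y/4,5y/4]$.

Let $\ell_\gamma(y)$ be the Lagrange weight of the stencil point $\gamma$ for interpolation at $y$, and let it be zero for other $\gamma$. These weights sum to one. Each has absolute value at most $(D!)^2/(D!(D-1)!)=D$, so their absolute values total at most $\Lambda=2D^2$.

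For $a,c\ge0$, the $2D$-th derivative of $\xi\mapsto\varphi(a\xi+c)$ has absolute value at most $(2D-2)!\,a/\xi^{2D-1}$. The interpolation remainder formula gives
$$\Big|\varphi(ay+c)-\sum_\gamma\ell_\gamma(y)\,\varphi(a\gamma+c)\Big|\le ay\,9^{-D}. \tag{6}$$

Evaluate the circuit on $x$, children first. Whenever a product node takes a positive value $y$, branch over its stencil: replace $y$ by $\gamma$, and multiply the weight of the branch by $\ell_\gamma(y)$. Zeros are left alone. Write $\tilde g_u$ for the resulting values, $\tilde q$ for the root value, and $\tilde{\mathbb E}_x$ for the weighted sum over branches.

Because the weights sum to one, the joint signed law of a set of nodes depends only on the nodes at or below them. It factors across disjoint scopes.

On every branch, even if only some product nodes are rounded, $\tilde g_u$ lies between $(3/4)^{|S|-1}g_u(x)$ and $(5/4)^{|S|-1}g_u(x)$, where $S$ is the scope of $u$. This follows by induction. A positive $g_u(x)$ lies in $[2^{-b(m+n)},1]$. Hence all stencils that occur lie in an explicit grid $\mathcal G$ of size $O(bmD)$.

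Now turn on rounding one product node at a time, children first. Given the earlier branches, the root value is $ay+c\le2^n$, where $y$ is the value of the next node and $a,c\ge0$. The earlier branches have total absolute weight at most $\Lambda^m$. Summing (6) over nodes and inputs gives
$$\Big|\sum_x\varphi(q(x))-\sum_x\tilde{\mathbb E}_x\varphi(\tilde q)\Big|\le m\,4^n\Lambda^m9^{-D}.$$
This is at most $2^{-B-1}$ for some $D=O((m+B)\log(m+B))$.

**States.** A *group* is a nonempty set $U$ of at most $\kappa$ nodes with a common scope $S$. A *bundle* is a nonempty set of at most $\kappa$ product nodes with a common scope and split. For either kind of set, define a finite signed measure $\mu_U$ by
$$\int\psi\,d\mu_U=\sum_{\substack{z\in\{0,1\}^S\\ g_u(z)>0\ \forall u\in U}}\tilde{\mathbb E}_z\,\psi\big((\tilde g_u)_{u\in U}\big).$$
We need $\int\varphi\,d\mu_{\{\mathrm{root}\}}$. If $|S|=1$, the measure has at most two explicit atoms.

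Call a set *co-active* if one input activates all its nodes. We use the following exchange property.

> If $x$ activates all of $U$, and an assignment $z$ to $S$ makes all of $U$ positive, then replacing $x_S$ by $z$ keeps all of $U$ active.

To see this, follow an activating path upward. A sum node stays positive because its child on the path does. At a product node, the other child has scope disjoint from $S$ and keeps its positive value.

**Product recurrence.** Let $Q$ be a bundle. Let $l(p)$ and $r(p)$ be the children of $p\in Q$ on the two parts of the split. They form groups $Q_l$ and $Q_r$. All of $Q$ is positive exactly when all of $Q_l$ and $Q_r$ are. So for $\gamma\in\mathcal G^Q$,
$$\mu_Q(\{\gamma\})=\iint\prod_{p\in Q}\ell_{\gamma_p}\big(y_{l(p)}\,y'_{r(p)}\big)\,d\mu_{Q_l}(y)\,d\mu_{Q_r}(y'). \tag{7}$$

**Sum recurrence.** Let $U$ be a co-active group with $|S|\ge2$. Put $P(U)=\{p:A_{up}>0\text{ for some }u\in U\}$. Say that $Q'$ *covers* $U$ if every $u\in U$ has $A_{up}>0$ for some $p\in Q'$. We claim that
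$$\int\psi\,d\mu_U=\sum_{\substack{Q\subseteq P(U)\\ Q\text{ a bundle}}}\ \sum_{\substack{Q'\subseteq Q\\ Q'\text{ covers }U}}(-1)^{|Q\setminus Q'|}\int\psi(A_{U,Q'}\,y_{Q'})\,d\mu_Q(y), \tag{8}$$
where $A_{U,Q'}$ is the corresponding submatrix of $A$.

Fix $z$, and let $Z=\{p\in P(U):g_p(z)>0\}$. This assignment contributes to $\mu_Q$ exactly when $Q\subseteq Z$. If some node of $U$ vanishes at $z$, then no subset of $Z$ covers $U$, and $z$ contributes to neither side.

Otherwise, the exchange property gives an input that activates $U$, and hence $Z$. By $\kappa$-selectivity, $Z$ is a bundle, and so is each of its nonempty subsets. For fixed $Q'$, the signs over $Q'\subseteq Q\subseteq Z$ sum to $\mathbf 1[Q'=Z]$. The surviving term is $\tilde{\mathbb E}_z\psi(A_{U,Z}\tilde g_Z)=\tilde{\mathbb E}_z\psi(\tilde g_U)$. This proves (8).

**Visiting only co-active sets.** Mark sets in order of increasing scope size, bundles before groups, keeping the two roles separate.

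- A one-variable group is marked if some value makes all its nodes positive.
- A bundle $Q$ is marked if $Q_l$ and $Q_r$ are marked.
- Any other group $U$ is marked if a marked bundle in $P(U)$ covers it.

By induction, every marked set is jointly positive on some assignment. Every co-active set is also marked: for a group use the bundle $Z$ above, and for a bundle use its two co-active child groups.

Let $U$ be co-active, and let a bundle $Q\subseteq P(U)$ cover it. If $Q$ is jointly positive at some $z$, then so is $U$, and the exchange property makes $Q$ co-active. Thus a marked $Q$ is co-active, while an unmarked $Q$ has $\mu_Q=0$. Bundles that do not cover $U$ contribute nothing to (8).

We may therefore restrict (8) to marked covering bundles. Started from the root, which is co-active, the recurrences (7) and (8) then visit only co-active sets.

**Running time.** There are at most $(m+1)^\kappa$ sets of each kind. A bundle measure has at most $|\mathcal G|^\kappa$ atoms, and (8) produces at most $(2(m+1)|\mathcal G|)^\kappa$. After (8), we merge equal atoms and delete those of weight zero. The remaining atoms are values attained on branches, so the stencils in (7) lie in $\mathcal G$. With memoization, the computation takes $(m+b+B)^{O(\kappa)}$ rational operations.

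Each atom coordinate and each Lagrange weight has $(m+b+B)^{O(1)}$ bits. Let $\Pi$ be the product of the denominators of all Lagrange weights used. It has $(m+b+B)^{O(\kappa)}$ bits. By induction, every mass at scope $S$ is an integer multiple of $\Pi^{-\kappa(|S|-1)}$. By the definition of $\mu_U$, its absolute value is at most $2^n\Lambda^m$. Exact arithmetic thus stays within the claimed bound.

Finally, evaluate $\varphi$ at the atoms of the root measure to error $2^{-B-1}/(2^n\Lambda^m)$. The total error is at most $2^{-B}$. ∎
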